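\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,listings,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\myparagraph}[1]{\smallskip\noindent\emph{\textbf{#1\,}}}
\newcommand{\acq}{\texttt{acquire}}
\newcommand{\rel}{\texttt{release}}
\newcommand{\set}{\texttt{set}}
\newcommand{\collect}{\texttt{collect}}
\newcommand{\Req}{\texttt{Request}}
\newcommand{\Tok}{\texttt{Token}}
\newcommand{\Spent}{\texttt{Spent}}
\title{Bounded Delay and Precise Garbage Collection\\ by Counting Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-David, Blelloch, Sun and Wei showed that $P$ processes can run transactions on purely functional data with constant delay for readers, $O(P)$ delay for a lone writer, lock-freedom for concurrent writers, and precise garbage collection. Their proof rests on a wait-free algorithm for the Version Maintenance problem.

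We give a simpler, self-contained proof of this theorem, based on a different algorithm of thirteen lines. Every acquire of a version leaves a token in an array. The writer that replaces the version removes one token, and every release tries to remove one. The release that finds no token is therefore the last. Linearizability follows from one lemma and this count. The same count gives the original single-writer contention bounds, under the original accounting.

The model is unchanged. Version maintenance uses reads, writes and two-word compare-and-swap with unbounded counters. The collector uses constant-time allocation and atomic reference counts.
\end{abstract}

\section{Introduction}

Suppose a piece of code needs $m$ instructions when it runs alone. If it responds within $O(m+\delta)$ instructions when run as a transaction among $P$ processes, it has \emph{delay} $\delta$. Keeping several versions of the data makes small delay plausible, since a reader can stay on an old version while a writer builds the next. The difficulty is to discard old versions on time. With read-copy-update~\cite{rcu}, a writer waits for the readers before it discards one. With hazard pointers~\cite{hp}, a reader may retry indefinitely, and a version may outlast its final user.

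Ben-David, Blelloch, Sun and Wei~\cite{bbsw} proved that neither drawback is necessary for purely functional data. In this paper we reprove their theorem. In their model, recalled in Section~\ref{sec:prelim}, there is a strictly serializable transactional system with these properties:
\begin{itemize}[noitemsep,topsep=2pt]
\item Every read transaction has constant delay.
\item A write transaction that overlaps no other write transaction has $O(P)$ delay.
\item Write transactions are lock-free in general.
\item Garbage collection is safe and precise, and takes time linear in what it frees, plus a constant per call.
\item If writers do not overlap, contention outside the collector amortizes to a constant per step of the time bounds.
\end{itemize}

As in~\cite{bbsw}, the heart of the matter is the \emph{Version Maintenance} (VM) problem. A process must be able to \acq{} the current version in $O(1)$ time, and to \set{} a new one or \rel{} its own in $O(P)$ time. The last release of an outdated version, and no other, must report that it is the last.

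The algorithm of~\cite{bbsw}, called PSWF, lets the releasers of a version race. It elects one of them to help slow acquirers, and then elects one to report the version. The elections need a status record for each version, and the records must in turn be allocated and recycled without waiting. Most of the proof concerns these mechanisms.

We replace them with a count. A version that is acquired $n$ times receives $n$ tokens. The writer that replaces it makes sure that no further token can appear, and then removes one. This leaves $n-1$ tokens for $n$ releases, so exactly one release comes away empty. There are no elections and no records. Table~\ref{tab:compare} compares the two constructions. The ingredients have antecedents, chiefly the handshake of Chen and Burns~\cite{cb} and the pass-the-pointer scheme~\cite{orc}, which we discuss in Section~\ref{sec:related}. No result from those papers or from~\cite{bbsw} is used in the proofs.

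\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
 & \textbf{PSWF}~\cite{bbsw} & \textbf{This paper}\\
\midrule
Time of \acq{}, \set{}, \rel{} & $O(1)$, $O(P)$, $O(P)$ & $O(1)$, $O(P)$, $O(P)$\\
Shared locations & $7P+3$ & $P+1$\\
Record for each version & status and data slots & none\\
Operations that help acquirers & \set{} and \rel{} & \set{}\\
Retries within \acq{} & up to two & none\\
Ways for \set{} to fail & three & one\\
Steps towards linearizability & 9 lemmas, 2 observations & 1 lemma, 1 observation\\
\bottomrule
\end{tabular}
\caption{Two precise, wait-free solutions to the VM problem.}
\label{tab:compare}
\end{table}

\section{Preliminaries}\label{sec:prelim}

The model is that of~\cite{bbsw}. There are $P$ asynchronous processes, numbered from $0$, which communicate by atomic reads, writes and compare-and-swap (CAS). A location can hold an unbounded counter, one further word and a few tag bits. \emph{Time} counts both local and shared instructions. Objects must be linearizable~\cite{hw}.

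\myparagraph{Transactions.}
A transaction is \emph{active} from its invocation until it responds. It may then clean up, and it is \emph{live} from its invocation until the clean-up ends. Strict serializability means that each transaction appears to run at one instant while it is active. A write transaction is \emph{single-writer} if its live interval meets that of no other write transaction. Delay refers to the active interval, and a transaction with constant delay is \emph{delay-free}.

\myparagraph{Contention.}
Each memory access occupies an interval and takes effect at one point of it. A process makes one access at a time. The \emph{contention} of an access is the number of other modifying accesses to the same location that respond during its interval. We count every write and every CAS, even a failed one, as modifying.

The analysis in~\cite[proof of Theorem 3.5]{bbsw} also charges only $O(1)$ for an access to a location that is modified solely by non-overlapping \set{} operations. We call this the \emph{serial-writer convention}. It matters only for the claim that acquires, taken by themselves, have constant amortized contention. Without it, one slow read of the current version can be charged for arbitrarily many sets, in PSWF just as here. We give bounds both with and without the convention.

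\myparagraph{Functional Data Structures.}
The data consists of immutable \emph{tuples} with a constant number of fields. A field holds a primitive value or a pointer to an older tuple, so the tuples ever created form an acyclic \emph{memory graph}. Each version has a root in this graph. User code receives a root, follows pointers, and terminates. A writer's user code may also create tuples, and it returns a new root. As in~\cite{bbsw}, it takes constant time to allocate or free a tuple, or to increment or decrement its reference count atomically.

\myparagraph{Garbage Collection.}
For a set $T$ of transactions, let $R(T)$ be the set of tuples reachable in the memory graph from the current version or from a version acquired by a member of $T$. A tuple is \emph{private} if it was created by a live writer that has not committed.

\begin{definition}
Garbage collection is \emph{safe} if, at all times, every tuple in $R(\text{active transactions})$ is allocated. It is \emph{precise} if, at all times, every allocated tuple is private or lies in $R(\text{live transactions})$.
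\end{definition}

Private tuples must be exempt, since a newly created tuple belongs to no version. The proofs in~\cite{bbsw} set them aside as ``local'' tuples.

\section{The Version Maintenance Problem}\label{sec:vm}

Each process $k$ repeatedly calls \acq$(k)$, then at most one \set$(k,d)$, and then \rel$(k)$. It \emph{holds} the acquired version from the acquire to the release.

\begin{definition}
A version is \emph{live} if it is current or some process holds it.
\end{definition}

A \emph{precise} VM object has the following sequential specification.
\begin{itemize}[noitemsep,topsep=2pt]
\item \acq$(k)$ returns the version that is current.
\item \set$(k,d)$ succeeds if and only if the version held by $k$ is current. On success, a new version with data pointer $d$ becomes current. On failure, nothing changes.
\item \rel$(k)$ gives up the version $v$ held by $k$. It returns the empty list $[\,]$ if $v$ remains live, and $[v]$ otherwise.
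\end{itemize}
This implies the precise specification of~\cite{bbsw}, which permits an outdated \set{} to fail but does not require it to.

\subsection{The Token Algorithm}

A natural first attempt gives each version a counter of its holders. An acquire reads the current version and increments the counter, and a release decrements it. This has two faults. All readers compete for one counter. Worse, a reader may pause between its two steps and increment the counter of a version that has already been reported.

To cure the first fault we write the counter in unary, as \emph{tokens} in an array with one slot per process. To cure the second, a reader posts a request \emph{before} it reads the current version, and the writer that replaces a version serves every outstanding request. Figure~\ref{fig:vm} gives the whole algorithm. A version is a pair of a stamp and a data pointer, so different versions may have the same pointer.

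\begin{figure}[h]
\begin{lstlisting}
shared:   V         = (0, d0)       // the current version (stamp, data)
          A[0..P-1] = Spent(none)   // Request(c), Token(v) or Spent(v)
private:  c = 0, v                  // kept between operations

acquire(k):
 1   c = c + 1
 2   A[k] = Request(c)
 3   CAS(A[k], Request(c), Token(V))
 4   v = the version in A[k];  return v

set(k, d):
 5   if not CAS(V, v, (v.stamp + 1, d)): return false
 6   for i = 0, ..., P-1:
 7       r = A[i]
 8       if r is a Request: CAS(A[i], r, Token(V))
 9   A[k] = Spent(v)                // the seal of v
10   return true

release(k):
11   for i = k, k+1, ..., k+P-1 (mod P):
12       if A[i] == Token(v) and CAS(A[i], Token(v), Spent(v)): return []
13   return [v]
\end{lstlisting}
\caption{The token algorithm. On lines 3 and 8, $V$ is read afresh, in a separate step before the CAS. On line 12, the CAS is attempted only if the comparison holds.}
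\label{fig:vm}
\end{figure}

\myparagraph{Acquire.}
A successful CAS on line 3 or 8 \emph{serves} a request and \emph{creates} a token. If the acquirer's own CAS fails, a writer has served it already, so there is no need to retry.

\myparagraph{Set.}
A successful CAS on line 5 \emph{replaces} $v$. Stamps increase, so $V$ never repeats a value and each version is replaced at most once. The writer then serves the outstanding requests and \emph{spends} its own token on line 9. We call that step the \emph{seal} of $v$. The writer still holds $v$ afterwards.

\myparagraph{Release.}
A release tries to spend one token of its version, beginning with its own slot. It \emph{misses} a slot if the comparison or the CAS fails there. At that step, the slot does not contain $\Tok(v)$. A spent slot still records the version, because its owner may not yet have executed line 4.

\begin{theorem}[Correctness]\label{thm:lin}
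The token algorithm is a linearizable implementation of a precise VM object, for any number of concurrent writers.
\end{theorem}

\begin{theorem}[Step Bounds]\label{thm:time}
In the worst case, \acq{} takes $O(1)$ time, and \set{} and \rel{} take $O(P)$ time.
\end{theorem}

\begin{theorem}[Amortized Contention]\label{thm:cont}
Consider a history with $N$ acquires, $M$ releases and $L$ sets, in which no two sets overlap.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item The sets and releases have total contention $O(P(M+L))$.
\item The acquires have total contention $O(N)$ under the serial-writer convention, and at most $2N+PL$ without it.
\end{enumerate}
\end{theorem}

In either case the amortized contention is $O(1)$ per acquire and $O(P)$ per set or release. Under the convention, none of the acquires' contention is charged to other operations. The proofs are in Appendix~\ref{app:vm}.

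\section{Garbage Collection}\label{sec:gc}

The VM object reports when a version dies, but versions share tuples. Following~\cite{bbsw}, we find the tuples to free by reference counting~\cite{collins}. Figure~\ref{fig:txn} shows the collector together with the transactions that call it. A new tuple starts with one reference, which its creator gives up before committing. This disposes of temporary tuples. Initially the allocated tuples are those reachable from $d_0$. The count of each is the number of fields pointing to it, plus one in the case of $d_0$.

\begin{figure}[h]
\begin{minipage}[t]{.5\textwidth}
\begin{lstlisting}
read_transaction(k):
  v = acquire(k)
  user_code(v.data)        // then respond
  for u in release(k): collect(u.data)

write_attempt(k):
  v = acquire(k);  log = []
  d = user_code(v.data)
  inc(d.ref)
  for x in log: collect(x)
  ok = set(k, d)           // then respond
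  if not ok: collect(d)
  for u in release(k): collect(u.data)
\end{lstlisting}
\end{minipage}\hfill
\begin{minipage}[t]{.45\textwidth}
\begin{lstlisting}
tuple(fields):    // called by user code
  y = allocate(fields), with y.ref = 1
  for pointer x in fields: inc(x.ref)
  append y to log
  return y

collect(x):
  // dec returns the new count
  if dec(x.ref) == 0:
    children = pointer fields of x
    free(x)
    for y in children: collect(y)
\end{lstlisting}
\end{minipage}
\caption{Transactions and the collector, in the framework of~\cite{bbsw}.}
\label{fig:txn}
\end{figure}

\begin{theorem}\label{thm:collect}
In every execution of Figure~\ref{fig:txn}, all tuples reachable from live versions are allocated, and no tuple is freed twice. A call to \collect{} that frees $S$ tuples takes $O(S+1)$ time.
\end{theorem}

The idea is to treat each live version as one reference to its root. A precise VM object hands this reference to exactly one transaction, at the moment the version dies. The proof is in Appendix~\ref{app:gc}.

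\section{Implementing Transactions}\label{sec:txn}

A write transaction repeats \texttt{write\_attempt} until its \set{} succeeds, which \emph{commits} it. In the definitions of safety and precision, a failed attempt is treated as a separate, aborted transaction. Thus every transaction acquires one version.

\subsection{Correctness and Preciseness}

\begin{theorem}[Correct Transactions]\label{thm:correct}
The system is strictly serializable, and its garbage collection is safe and precise.
\end{theorem}

Readers are serialized at their acquires and writers at their successful sets. Precision holds because every reference can be traced back to a live version or a live transaction. Appendix~\ref{app:gc} gives the proof.

\subsection{Delay and Contention}

\begin{theorem}[Step Complexity]\label{thm:delay}
Read transactions are delay-free, single-writer transactions have delay $O(P)$, and write transactions are lock-free. If all writers are single-writer, the total time spent in \collect{} after responses is linear in the number of distinct tuples in all versions, plus a constant per version.
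\end{theorem}

\begin{proof}
Before it responds, a reader runs only an \acq{} and its unmodified user code, so it is delay-free by Theorem~\ref{thm:time}.

Consider a write attempt with $m$ user instructions. Its log has at most $m$ tuples. Collecting them frees only logged tuples, because every other tuple reachable from them belongs to the version the writer holds. By Theorems~\ref{thm:time} and~\ref{thm:collect}, the attempt responds in $O(m+P)$ time.

An attempt fails only if another one commits between its acquire and its set. So a single-writer transaction needs one attempt. In general each attempt is finite. If writers take infinitely many steps, infinitely many attempts therefore commit, and all but at most $P$ of these finish. This is lock-freedom.

Finally, when no attempt fails, the collection after responses consists of at most one call per version, on its root. These calls free only tuples of versions, each at most once, and Theorem~\ref{thm:collect} bounds their time.
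\end{proof}

\begin{theorem}[Contention]
Suppose all writers are single-writer, and leave out the accesses made by \collect{} and the allocator. Then the only contention is that bounded in Theorem~\ref{thm:cont}. It amortizes to $O(1)$ per step of the time bounds in Theorem~\ref{thm:time}.
\end{theorem}

\begin{proof}
Outside the VM object, a tuple's fields are written before another process can reach it, and they do not change while it is allocated. The remaining accesses initialize or increment counts, and only one writer makes them at a time.
\end{proof}

This is the sense in which~\cite[Theorem 5.5]{bbsw} establishes constant amortized contention, and it completes the list of properties in the introduction.

\section{Related Work}\label{sec:related}

The theorem, the VM problem, and the reduction from transactions to VM and reference counting are all due to Ben-David, Blelloch, Sun and Wei~\cite{bbsw}. Our seal plays the part of their ``frozen'' status. They also bound contention by showing that each acquire attracts a constant number of CAS operations.

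The handshake in \acq{} is known. Chen and Burns~\cite{cb} use it for a buffer with one writer: the reader marks its slot, and then either party fills it by CAS. The atomic copy of Blelloch and Wei~\cite{copy} rests on the same idea, and related helping appears in Khuong's wait-free hazard pointers~\cite{khuong} and in the \texttt{arc-swap} library~\cite{arcswap}. Using atomic copy, Blelloch and Wei~\cite{ar} obtain constant-time acquire and release from single-word primitives. They point out that their construction, unlike PSWF, is not precise.

Handing the duty of reclamation over through an announcement slot goes back to Pass the Buck, by Herlihy, Luchangco and Moir~\cite{ptb}. The closest relative of our \rel{} is pass-the-pointer, by Correia, Ramalhete and Felber~\cite{orc}, in which a retired object moves among the threads that protect it. Spending another process's token can be read as such a handover. Hyaline~\cite{hyaline} and \texttt{arc-swap} instead add the announced readers to an explicit counter when an object is retired.

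What this paper adds is the combination in which a single CAS is both the release and the handover. The tokens then form an exact count of the holders, and precision and low contention both follow from that count.

\appendix

\section{Version Maintenance Proofs}\label{app:vm}

\subsection{Proof of Correctness}

Fix a history. Each execution of line 2 by process $k$ begins a \emph{round} of the slot $A[k]$.

\begin{observation}\label{obs:round}
Within a round, $A[k]$ moves only along $\Req(c)\to\Tok(v)\to\Spent(v)$, for a single version $v$. The first move has happened once $k$ finishes line 3. The second has happened once the following \rel$(k)$ finishes with its own slot. A request that has left a slot never returns to it.
\end{observation}

\begin{proof}
Other processes can make only these two moves. The owner attempts each of them, at the places named, and an attempt fails only if the move has been made already. The owner's only other write, on line 9, falls between its two attempts and stores $\Spent(v)$. Requests do not return because $c$ increases.
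\end{proof}

\begin{lemma}[Sealing]\label{lem:seal}
For every version $v$:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item no token of $v$ is created after the seal of $v$;
\item a release of $v$ can miss a slot only after the seal of $v$;
\item the seal of $v$, if it occurs, spends a token of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose a request $r$ in $A[i]$ is served with $v$. The server wrote or read $r$ before it read $v$ from $V$, so $r$ was posted before $v$ was replaced. The writer that replaces $v$ visits $A[i]$ between the replacement and the seal. Either $r$ has already left the slot, or the writer reads it and tries to serve it. In both cases $r$ has been served by the end of the visit.

(b) Consider the first miss by any release of $v$. It occurs at that release's own slot, so the token there has already been spent. No other release can have spent it, since a release reaches another process's slot only after a miss. So the seal spent it.

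(c) By (b), a token of $v$ can be spent before the seal only by its owner's release. The sealing writer has not begun its release, so its token is still in place.
\end{proof}

\begin{definition}\label{def:points}
The linearization points are as follows.
\begin{itemize}[noitemsep,topsep=2pt]
\item An \acq{} whose request is served is linearized at the read of $V$ that supplied the token.
\item A \set{} is linearized at line 5.
\item A \rel{} is linearized at its successful CAS, or at its $P$-th miss.
\end{itemize}
Operations without such a point are incomplete, and are omitted.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
The point of an acquire comes after its request is posted and before the request is served. By Observation~\ref{obs:round}, it lies within the acquire, and the acquire returns the value that $V$ had there. A set succeeds exactly when $V$ equals its caller's version, and nothing else changes $V$. So acquires and sets meet the specification, with $V$ as the current version.

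Let $R$ be a release of $v$. Suppose first that $v$ has not been sealed at the point of $R$. Then $R$ returns $[\,]$ by Lemma~\ref{lem:seal}(b). This is correct: either $v$ is current, or the writer that replaced it is still inside its \set{} and holds $v$.

Now suppose $R$ is linearized after the seal. Let $n$ be the number of tokens of $v$ ever created, which is also the number of linearized acquires of $v$. By Lemma~\ref{lem:seal}(a), all these acquires are linearized before the seal. Since $v$ is no longer current, the specification demands that
\[
R \text{ returns } [v] \iff R \text{ is the $n$-th release of $v$ in the linearization.}
\]
The seal spends one token of $v$. Each release of $v$ that returns $[\,]$ spends one, at its linearization point. Nothing else spends any.

If $R$ returns $[v]$, it missed every slot, and by Lemma~\ref{lem:seal}(b) it did so after the seal. By (a), no token of $v$ can appear in a slot once it has been missed. So all $n$ tokens are spent by the point of $R$. Earlier releases spent $n-1$ of them, and hence $R$ is the $n$-th.

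Conversely, let $R$ be the $n$-th. By what we have shown, the $n-1$ earlier releases all returned $[\,]$. Together with the seal they spent all $n$ tokens, so $R$ returns $[v]$.
\end{proof}

\subsection{Proof of Time and Contention Bounds}

Theorem~\ref{thm:time} can be read off the code: \acq{} has no loop, and the other two operations make at most one pass over $A$. For contention we need one more consequence of the count.

\begin{lemma}\label{lem:five}
If no two sets overlap, a history with $N$ acquires has at most $5N$ modifying accesses to $A$. At most $2N$ of them are made by a process other than the owner of the slot.
\end{lemma}

\begin{proof}
In each round the owner makes at most three modifying accesses to its slot: on line 2, on line 3, and on one of lines 9 and 12. Any other process reads the slot before it attempts a CAS, and we charge the CAS to the round of that read.

At most one CAS on line 8 is charged to a round, because the request is gone after that CAS and the next set starts later.

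For line 12, let $v$ have $n$ tokens in all. After the seal, if $j<n$ releases of $v$ have been linearized, then $v$ has $n-j$ holders and $n-1-j$ unspent tokens. By Observation~\ref{obs:round}, every unspent token is in the slot of a holder. So \emph{exactly one holder lacks a token}.

Suppose now that two releases, neither by the owner, read $\Tok(v)$ in the same round of a slot. At the second read the token is still unspent, so the first release has yet to perform its CAS. At that moment both processes hold $v$, and both have missed their own slots. By Lemma~\ref{lem:seal}(b), this gives two holders without tokens after the seal, a contradiction. So at most one CAS on line 12 by another process is charged to the round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
A modifying access adds at most one unit of contention to each operation in progress when it responds.

(a) Releases never access $V$, and sets do not overlap, so only $A$ matters. At most $\min(P,M+L)$ sets and releases are in progress at once. Also $N\le M+P$, since each process alternates acquires and releases. By Lemma~\ref{lem:five}, the total is at most
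\[
5(M+P)\min(P,M+L)\;\le\;5MP+5P(M+L).
\]

(b) An acquire accesses only its own slot and, once, $V$. The accesses to slots have total contention at most $2N$ by Lemma~\ref{lem:five}. The reads of $V$ cost $O(N)$ under the serial-writer convention. Without it they cost at most $PL$, since $V$ receives at most $L$ modifying accesses.
\end{proof}

\section{Proofs for the Collector and the Transactions}\label{app:gc}

Fix an execution of Figure~\ref{fig:txn}, and let the VM operations take effect at the points of Definition~\ref{def:points}. A \emph{reference} to a tuple $x$ is one of the following:
\begin{itemize}[noitemsep,topsep=2pt]
\item a field of an allocated tuple that points to $x$, counted from the matching increment onwards;
\item a live version with root $x$;
\item a \emph{claim} on $x$ by a transaction.
\end{itemize}
A transaction gains a claim on $x$ when it creates $x$, increments $x$ as its new root, receives from \rel{} a version with root $x$, or frees a tuple that points to $x$ (one claim per field). It gives up a claim on $x$ when it decrements the count of $x$, or commits with root $x$. By inspection of the code, a transaction gives up only claims that it has, and has none left when it finishes.

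\begin{proof}[Proof of Theorem~\ref{thm:collect}]
We show by induction on steps that \emph{the count of each allocated tuple equals its number of references, and a tuple whose count has reached zero has no references}. The invariant implies that a tuple with a reference is allocated. Its fields are then references too, once it has been constructed. So every tuple reachable from a live version has a reference and is allocated.

Creating a tuple, incrementing and decrementing each change a count and the number of references by the same amount. Freeing a tuple turns its fields into claims. A version becomes live only at a successful set, which turns a claim into a live version. A version cannot die at a set, because the writer holds the version it replaces. So it dies at a release, and by Theorem~\ref{thm:lin} this is exactly the release that returns it. That release turns the live version into a claim.

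It remains to check that an increment never revives a count that has reached zero. A writer increments only tuples that are reachable from the version it holds, or that it created and still has a claim on. Both kinds already have a reference. This proves the invariant. In particular, each count reaches zero at most once, so no tuple is freed twice.

For the time bound, each call to \collect{} does constant work of its own. It makes recursive calls only if it frees a tuple, and then only a constant number.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
\emph{Safety.} An active transaction that has acquired a version still holds it. That version and the current version are live, so Theorem~\ref{thm:collect} applies.

\emph{Serializability.} Order each reader at the point of its acquire, and each committed writer at the point of its set. These points lie in the active intervals. By Theorem~\ref{thm:lin}, each such transaction ran on the version that is current just before its point. By safety and immutability, it saw that version intact. The current version changes only at the writers' points, to the results of their user code, and failed attempts leave it unchanged. So running the transactions one at a time in this order gives the same results.

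\emph{Precision.} Let $u$ be allocated. Follow pointers backwards from $u$ through allocated tuples until reaching a tuple $x$ with no allocated parent. This ends because the memory graph is finite and acyclic. If $x$ is the root of a live version, that version is current or held by a live transaction, and we are done.

Otherwise, by the invariant, some live transaction $t$ has a claim on $x$, or has just given up the last claim and is about to free $x$. If this claim arose from the release by $t$ and the ensuing collection, then $u$ is reachable from the version $t$ acquired. If not, then $t$ is a writer that has not committed, since all other claims are used up and their collections finished when a writer commits. In that case $u$ is reachable from a tuple in the log of $t$ or from its new root. Hence $u$ is private or is reachable from the version $t$ acquired.
\end{proof}

\end{document}
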